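\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\AW}{\textbf{AW}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\go}[1]{\xrightarrow{\,#1\,}}
\newcommand{\done}{\hfill\rule{7pt}{7pt}\medskip}

\title{\bfseries No periodically restarting strategy is optimal for\\
symmetric rendezvous search on $K_n$, $n\geq4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players start at different vertices (locations) of the complete graph
$K_n$. They have no labelling of the locations in common, and must use the
same randomized strategy to meet in least expected time. The optimal
strategies known for $n=2$ and $n=3$ restart periodically: every $k$ steps
a player forgets everything except one location and begins again. We prove
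that for $n\geq4$ no such strategy is optimal, whatever the value of $k$
and whatever is done within the $k$ steps. Each is beaten by another whose
probability of meeting by any given step is at least as great, and from
step $7k$ onwards is strictly greater. We also prove that for $n\geq4$ an
optimal player can forget the names of all but one of the locations at most
ten times, if between these occasions he visits a location that he has
forgotten. This holds even if he chooses the occasions at random and keeps
other information. Both results come from one inequality about shuffling
three locations. We do not determine the optimal strategy.
\end{abstract}

\section{Symmetric rendezvous search on $K_n$}

Two players are put at different vertices of $K_n$, where $n\geq2$. At each
of the steps $t=1,2,\ldots$ a player may go to any location, including the
one he occupies. The game ends at the first step $T$ at which they choose
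the same location. Each has his own names, or labels, $0,1,\ldots,n-1$ for
the locations, with $0$ denoting his starting point, or home. The location
that player II calls $j$ is called $\pi(j)$ by player I, where $\pi$ is
uniformly distributed on the set $\Pi$ of permutations with $\pi(0)\neq0$.
A \emph{strategy} is a probability distribution on infinite sequences of
labels, and the players sample independently from the same strategy. The
rendezvous value $w$ is the least possible $ET$. It is attained, because
$ET=\sum_{t\geq0}P(T>t)$ is a lower semicontinuous function on the weakly
compact set of strategies. Choosing uniformly at every step shows that
$w\leq n$.

Let $H$ be the group of permutations that fix $0$. We call a strategy
\emph{$k$-Markov} if its successive blocks of $k$ steps are independent and
have a common distribution $p$ that is invariant under $H$. The invariance
is part of the definition. It says that a player who restarts can no longer
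tell one non-home location from another. It makes no difference to the
distribution of $T$ if he takes his current location as a new home at each
restart, since either way every block is a fresh copy of the first.

The game was proposed by Alpern (1976). Anderson and Weber (1990)
introduced the $(n-1)$-Markov strategy \AW, in which a player spends each
block either at home or on a random tour of the other locations, and they
showed it to be optimal on $K_2$. Weber (2009a) proved that it is optimal
on $K_3$, where $w=\frac52$. For larger $n$ there has been a succession of
improvements. Weber (2009b) found a $12$-Markov strategy that beats \AW\ on
$K_4$. Cembrano, Fischer and Klimm (2026) found a $3(n-1)$-Markov strategy
that beats it for every $n\geq4$. Du (2026) and the preprint \emph{Faster
symmetric rendezvous II} (2026) improve on it as $n\to\infty$. Du also
strengthens the asymptotic lower bound of Dani, Hayes, Moore and Russell
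(2016), and shows that $3.360<w<3.417$ on $K_4$, the upper bound coming
from another restarting strategy.

All of these improved strategies are $k$-Markov for some $k$, or become so
after an opening. It is natural to hope that the process will end, as it
did on $K_3$, with the discovery of the right block. We show that it cannot.
Section 2 proves that $K_2$ and $K_3$ are the only complete graphs on which
a $k$-Markov strategy is optimal. Section 3 treats arbitrary optimal
strategies and bounds the number of times that they can forget. It also
gives a necessary condition for optimality of a finite-state strategy that
keeps its labels for ever, a possibility that we do not exclude. Section 4
explains the idea behind the proof, and Section 5 lists what remains open.

\section{Non-optimality of restarting strategies}

The improvements just described rely on calculations about the particular
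strategy being improved. Here we know nothing about the block, and so we
need an improvement whose sign can be found without such calculations. The
one we give does no harm at any step.

\begin{theorem}\label{main}
Let $n\geq4$ and $k\geq1$. For every $k$-Markov strategy, with meeting time
$T$, there is a $7k$-Markov strategy whose meeting time $T'$ satisfies
\[
P(T'>t)\leq P(T>t)\quad\text{for all }t,
\]
with strict inequality for all $t\geq7k$. Consequently, the game on $K_n$
has an optimal strategy that is $k$-Markov for some $k$ if and only if
$n\leq3$.
\end{theorem}

We begin with notation. A \emph{word} is a finite sequence of labels. It
\emph{visits} the labels that occur in it, and permutations act on it letter
by letter. For words $x,y$ of equal length put
\[
B_\pi(x,y)=\begin{cases}1,&\text{if }x(t)\neq\pi(y(t))\text{ for every }t,\\
0,&\text{otherwise.}\end{cases}
\]
We extend $B_\pi$ and concatenation bilinearly to complex linear
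combinations of words of a common length. A probability distribution on such
words is one such combination, so that $p^2=pp$ is the distribution of two
independent blocks. A bar denotes conjugation of the coefficients. When the
lengths match,
\begin{equation}\label{rules}
B_\pi(xx',yy')=B_\pi(x,y)B_\pi(x',y'),\qquad
B_\pi(\sigma x,\tau y)=B_{\sigma^{-1}\pi\tau}(x,y).
\end{equation}
We write $[\,\cdot\,]_t$ for truncation to the first $t$ steps, extended
linearly. Under a strategy $\mu$,
\[
P(T>t)=E_\pi B_\pi([\mu]_t,[\mu]_t).
\]

For $\sigma,\tau\in H$ the maps $\pi\mapsto\sigma^{-1}\pi\tau$ permute $\Pi$
transitively. So, by \eqref{rules}, averaging a strategy over $H$ does not
change the distribution of $T$, and if $\mu$ is $H$-invariant then
$B_\pi([\mu]_t,[\mu]_t)$ is the same for all $\pi\in\Pi$. In particular, a
$k$-Markov strategy has
\begin{equation}\label{renew}
P(T>jk+t)=P(T>k)^j\,P(T>t).
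\end{equation}
Finally, $P(T>t)>0$ for every strategy and every $t$. This is because the
players may choose the same first $t$ labels while $\pi$ is a
\emph{derangement}, that is, has no fixed point.

\subsection*{Shuffling three locations}

Fix a set $C$ of three labels. Let $S$ be the group of the six permutations
that fix every label outside $C$, let $\rho\in S$ be a $3$-cycle, and let
$\omega$ be a primitive cube root of $1$. For a word $x$ define
\[
x^-=\sum_{\sigma\in S}\sgn(\sigma)\,\sigma x,\qquad
x^\omega=\sum_{j=0}^2\omega^j\rho^jx.
\]
In each of these the coefficients sum to zero. For a permutation $\pi$ put
\[
D=\{i\in C:\pi(i)\in C\}.
\]
There is always a derangement with $|D|\geq2$, namely an $n$-cycle in which
the labels of $C$ are consecutive. Every derangement belongs to $\Pi$.

\begin{lemma}\label{key}
Let $n\geq3$, let $a,b,c,d$ be words, and let
$\gamma=a^-b^\omega c^\omega d^\omega$.
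\begin{enumerate}
\item[(i)] For every permutation $\pi$ and every $t\leq|abcd|$, the number
$B_\pi([\gamma]_t,[\bar\gamma]_t)$ is a nonpositive integer.
\item[(ii)] Suppose that $a$ visits at least two labels of $C$ and that each
of $b,c,d$ visits at least one. If $\pi$ is a derangement with $|D|\geq2$,
then $B_\pi(\gamma,\bar\gamma)\leq-1$.
\item[(iii)] If $b$ visits all three labels of $C$, then
$B_\pi([\gamma]_t,[\gamma]_t)=0$ for all $\pi$ and $t\leq|abcd|$.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
If $t\leq|abc|$ then $[\gamma]_t=0$. For larger $t$, $[\gamma]_t$ has the
same form as $\gamma$, with $d$ shortened. So it is enough to consider
$\gamma$ itself, and by \eqref{rules} we may treat its four factors
separately.

Let $x$ be a word and $R$ the set of labels of $C$ that it visits. Let
$\chi=0$ if $x$ visits a fixed point of $\pi$ outside $C$, and $\chi=1$
otherwise. For $\sigma,\tau\in S$,
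\begin{equation}\label{prod}
B_\pi(\sigma x,\tau x)=\chi\prod_{i\in R}(1-J_i),
\end{equation}
where $J_i$ is the indicator that $\sigma(i)=\pi(\tau(i))$. If $|D|\geq2$
there is a unique $\hat\pi\in S$ that agrees with $\pi$ on $D$.

\emph{The factor $x^-$.} Expand the product in \eqref{prod}. A subset
$I\subseteq R$ contributes $\chi(-1)^{|I|}N_I$ to $B_\pi(x^-,x^-)$, where
\[
N_I=\sum_{\sigma,\tau\in S}\sgn(\sigma)\sgn(\tau)\prod_{i\in I}J_i.
\]
If $|I|\leq1$, some transposition $\kappa\in S$ fixes $I$. Replacing $\sigma$
by $\sigma\kappa$ shows that $N_I=0$. If $|I|\geq2$, a term can be nonzero
only when $\tau(I)\subseteq D$. Thus $B_\pi(x^-,x^-)=0$ if $|D|\leq1$. If
$|D|\geq2$, the nonzero terms are those with $\tau(I)\subseteq D$ and
$\sigma=\hat\pi\tau$, because two members of $S$ that agree on $I$ are equal.
Each such term is $\sgn(\hat\pi)$. Counting the $\tau$ gives
\begin{equation}\label{sign}
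B_\pi(x^-,x^-)=\sgn(\hat\pi)\,r(x),\qquad
r(x)=\begin{cases}
2\chi\binom{|R|}2,&|D|=2,\\[4pt]
6\chi\left[\binom{|R|}2-\binom{|R|}3\right],&|D|=3.
\end{cases}
\end{equation}
The integer $r(x)$ is nonnegative. It is positive if $\chi=1$ and $|R|\geq2$.

\emph{The factor $x^\omega$.} Identify $C$ with the integers modulo $3$ in
such a way that $\rho(i)=i+1$, and let $D_s=\{i\in D:\pi(i)=i+s\}$. For
$\sigma=\rho^{l+s}$ and $\tau=\rho^l$, the product over $R$ in \eqref{prod}
vanishes exactly when $R+l$ intersects $D_s$. Let $m_s$ be the number of
values of $l$ for which this happens. Then
\begin{equation}\label{ms}
B_\pi(x^\omega,\overline{x^\omega})
=\chi\sum_{s=0}^2\omega^s(3-m_s)=-\chi\sum_{s=0}^2\omega^sm_s.
\end{equation}
Suppose that $|D|\geq2$. If $\hat\pi$ is even, it is a translation
$i\mapsto i+s_0$. Only $D_{s_0}$ is nonempty, and \eqref{ms} equals
$-\chi m_{s_0}\omega^{s_0}$. If $\hat\pi$ is odd, it has the form
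$i\mapsto i_0-i$, and so the differences $\hat\pi(i)-i$ are distinct. Each
$D_s$ is then either empty, with $m_s=0$, or a singleton, with $m_s=|R|$.
In this case \eqref{ms} equals $0$ if $|D|=3$. If $|D|=2$ it equals
$\chi|R|\omega^{s_0}$, where $D_{s_0}$ is the one empty set. So whenever
$|D|\geq2$ we can write
\begin{equation}\label{phase}
B_\pi(x^\omega,\overline{x^\omega})=-\sgn(\hat\pi)\,\zeta\,r'(x).
\end{equation}
Here $r'(x)$ is a nonnegative integer, and $\zeta$ is a cube root of $1$ that
\emph{depends on $\pi$ but not on $x$}. If $\pi$ is a derangement then
$\chi=1$, and the case of odd $\hat\pi$ with $|D|=3$ cannot occur. Hence
$r'(x)>0$ when $\pi$ is a derangement and $R$ is nonempty.

\emph{The product.} If $|D|\leq1$ then $B_\pi(\gamma,\bar\gamma)=0$.
Otherwise \eqref{sign} and \eqref{phase} give
\[
B_\pi(\gamma,\bar\gamma)
=\sgn(\hat\pi)\bigl(-\sgn(\hat\pi)\zeta\bigr)^3\,r(a)r'(b)r'(c)r'(d)
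=-r(a)r'(b)r'(c)r'(d).
\]
This proves (i) and (ii). If $b$ visits all of $C$, then
$B_\pi(\rho^{l+s}b,\rho^lb)$ does not depend on $l$. Since
$\sum_l\omega^{2l+s}=0$, we have $B_\pi(b^\omega,b^\omega)=0$, which proves
(iii).\done

\subsection*{Proof of Theorem \ref{main}}

Let $p$ be the distribution of a block. If the players never leave home they
never meet, and uniformly random choices do better at every step. Otherwise,
by $H$-invariance, there is a word $f$ that visits the label $1$ and has
$p(f)=\theta>0$. Take $C=\{1,2,3\}$, so that $S\subseteq H$. This is where we
use $n\geq4$. Apply Lemma \ref{key} with
\[
a=f\,(\rho f),\qquad b=f\,(\rho f)(\rho^2f),\qquad c=d=f,
\]
and put $\delta=\gamma+\bar\gamma$. This is a real combination of $162$
distinct words, with coefficients that lie in $[-2,2]$ and sum to zero. Each
of the words has probability $\theta^7$ under $p^7$. Therefore
\[
p'=p^7+\eta\delta,\qquad\eta=\tfrac12\theta^7,
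\]
is a probability distribution on words of length $7k$.

We claim that $B_\pi([p']_t,[p']_t)$ has no term linear in $\eta$. For
$t\leq6k$ this is so because $[\delta]_t=0$. For larger $t$, each linear term
contains a factor $B_\pi(a^-,p^2)$ or $B_\pi(p^2,a^-)$. Choose a transposition
$\kappa\in S$ that fixes $\pi(0)$. Then $\tau=\pi^{-1}\kappa\pi$ belongs to
$H$, and by \eqref{rules},
\[
B_\pi(a^-,p^2)=B_\pi(\kappa a^-,\tau p^2)=-B_\pi(a^-,p^2).
\]
So this factor is zero, and so is $B_\pi(p^2,a^-)=B_{\pi^{-1}}(a^-,p^2)$.
Using parts (i) and (iii) of the lemma for the quadratic term, we obtain
\begin{equation}\label{gain}
P(T'>t)=P(T>t)+2\eta^2E_\pi B_\pi([\gamma]_t,[\bar\gamma]_t),\qquad t\leq7k,
\end{equation}
when the first $7k$ steps are drawn from $p'$. The last term is never
positive, and by (ii) it is negative at $t=7k$.

Average $p'$ over $H$, which preserves \eqref{gain}, and use the result as
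the block of a $7k$-Markov strategy. Applying \eqref{renew} to both
strategies, with period $7k$, gives the asserted inequalities. It follows that
$ET'<ET$ whenever $ET$ is finite, so no $k$-Markov strategy is optimal. For
$n=2$ and $n=3$ the $(n-1)$-Markov strategy \AW\ is optimal, by Anderson and
Weber (1990) and Weber (2009a) respectively.\done

The proof also tells us, up to a constant in the exponent, how much is lost
by restarting. The upper bound below is elementary; Du (2026) gives related
approximation results.

\begin{corollary}
Let $n\geq4$, and let $w(k)$ be the infimum of $ET$ over $k$-Markov
strategies. For every $k\geq1$,
\[
\frac{1}{2\,n!\,(2n^{k+1})^{14}}\;\leq\;w(k)-w\;\leq\;n^2(1-1/n)^k.
\]
\end{corollary}

\paragraph{Proof}
Uniformly random play is $k$-Markov, so $w(k)\leq n$ and we need only consider
strategies with $ET\leq n$. If a block leaves home with probability $s$, then
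$P(T\leq k)\leq2s$, and \eqref{renew} gives $ET\geq1/(2s)$. Thus
$s\geq1/(2n)$, and we can choose $f$ above with $\theta\geq1/(2n^{k+1})$. By
Lemma \ref{key}, the saving in \eqref{gain} at $t=7k$ is at least
$2\eta^2/n!$. Since $ET'\geq w$, the lower bound follows.

Now take an $H$-invariant optimal strategy, and write $q_k=P(T>k)$ and
$v_k=\sum_{t\geq k}q_t$. Restarting it once, after step $k$, gives expected
time $w-v_k+q_kw$. This is at least $w$, so $v_k\leq nq_k$. Hence
$v_{k+1}=v_k-q_k\leq(1-1/n)v_k$, and $q_k\leq v_k\leq n(1-1/n)^k$. Restarting
it every $k$ steps shows that $(1-q_k)w(k)\leq w$. So $w(k)-w\leq nq_k$.\done

\paragraph{Remark 1.}
The same $p'$ gives the inequalities of Theorem \ref{main} when players in the
same location overlook one another, independently each time, with probability
$\epsilon<1$. This is the game studied by Fan (2009). We now have
$B_\pi(x,y)=\epsilon^N$, where $N$ is the number of coincidences. In
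\eqref{prod}, $\chi$ becomes a power of $\epsilon$ and $J_i$ is multiplied by
$g_i=1-\epsilon^{N_i}$, where $x$ visits $i$ exactly $N_i$ times. The binomial
coefficients in \eqref{sign} become the second and third elementary symmetric
functions of the $g_i$, and the third is at most a third of the second. In
\eqref{ms} we have $m_s=\sum_l\bigl(1-\prod_{i\in D_s}(1-g_{i-l})\bigr)$,
which is $\sum_ig_i$ for every singleton $D_s$. So all the signs are as before.
Part (iii) of the lemma holds for the word $b$ that we used, since it visits
the three labels equally often.

\section{What an optimal player must remember}

Theorem \ref{main} leaves room for a player to use a special opening, to restart
at random times, or to forget the names of the locations while remembering,
say, when he stayed at home. The following notation covers all of these.

For a word $u$ and a strategy $\lambda$, let $u\lambda$ be the strategy that
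follows $u$ and then plays $\lambda$. Write
\[
\mu\go{u}\lambda\quad\text{if }\mu\geq\varepsilon\,u\lambda
\text{ as measures, for some }\varepsilon>0.
\]
For example, $\lambda$ might be the distribution of a player's remaining moves,
conditional on an event of positive probability on which his first moves are
$u$. Arrows compose, with their words being concatenated. If
$\mu\go{u}\lambda$ then $\sigma\mu\go{\sigma u}\sigma\lambda$ for every
permutation $\sigma$. We regard a player as having forgotten which of the
locations in $C$ is which if his continuation $\lambda$ is invariant under $S$.

\begin{theorem}\label{three}
Let $n\geq3$ and let $C$ be any set of three labels. Suppose that
\[
\mu\go{u}\lambda_0\go{u_1}\lambda_1\go{u_2}\cdots\go{u_5}\lambda_5,
\]
where each $\lambda_j$ is invariant under $S$ and each of $u_1,\ldots,u_5$
visits $C$. Then $\mu$ is not optimal.
\end{theorem}

We use the usual second-order condition for a minimum, in this form.

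\begin{lemma}\label{second}
Let $\mu$ be optimal. Let $\xi$ be a complex combination of words of a common
length, with coefficients summing to zero. If $\mu\go{v}\lambda$ for every word
$v$ occurring in $\xi$, then
\[
E_\pi\sum_{t\geq0}\Real B_\pi([\xi\lambda]_t,[\bar\xi\lambda]_t)\geq0,
\]
and the series converges absolutely for each $\pi\in\Pi$.
\end{lemma}

\paragraph{Proof}
Let $\alpha$ be the real or the imaginary part of $\xi$. The signed measure
$\alpha\lambda$ has total mass zero, and its absolute value is at most a
multiple of $\mu$. So $\mu\pm\eta\alpha\lambda$ are strategies for small
$\eta>0$, and all the series involved are dominated by a multiple of the series
for $ET$ under $\mu$. The average of the expected meeting times of these two
strategies is
$w+\eta^2E_\pi\sum_tB_\pi([\alpha\lambda]_t,[\alpha\lambda]_t)$. The
coefficient of $\eta^2$ must therefore be nonnegative. Add the coefficients for
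the two choices of $\alpha$.\done

\paragraph{Proof of Theorem \ref{three}}
Both ends of the arrow marked $u_j$ are invariant under $S$. We may therefore
replace each $u_j$ by $\sigma_ju_j$, for any $\sigma_1,\ldots,\sigma_5\in S$. In
particular, we may suppose that $a=u_1u_2$ visits at least two labels of $C$.
Put $\gamma=a^-u_3^\omega u_4^\omega u_5^\omega$ and $\xi=u\gamma$. Then
$\mu\go{v}\lambda_5$ for every word $v$ in $\xi$.

Consider $B_\pi([\xi\lambda_5]_t,[\bar\xi\lambda_5]_t)$. It is zero for
$t\leq|u|$. For larger $t$ it has the form
\[
B_\pi(u,u)\;B_\pi([\gamma]_{t'},[\bar\gamma]_{t'})\;
B_\pi([\lambda_5]_{t''},[\lambda_5]_{t''}).
\]
The outer factors are nonnegative, and the middle one is nonpositive by
Lemma \ref{key}. The product is negative when $t$ is the length of the words in
$\xi$ and $\pi$ is a derangement with $|D|\geq2$. By Lemma \ref{second}, $\mu$
is not optimal.\done

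Call a strategy \emph{blank at $h$} if it is invariant under every permutation
that fixes the label $h$. This describes the continuation of a player who
recognizes the location $h$ and no other.

\begin{theorem}\label{ten}
Let $n\geq4$ and let $\mu$ be optimal. Suppose that
\[
\mu\go{u}\lambda_1\go{u_1}\lambda_2\go{u_2}\cdots\go{u_{m-1}}\lambda_m,
\]
where each $\lambda_j$ is blank at a label $h_j$ and each $u_j$ visits a label
other than $h_j$. Then $m\leq10$. If all the $h_j$ are equal, then $m\leq5$.
\end{theorem}

\paragraph{Proof}
Suppose that six of the $h_j$ are equal to $h$. Compose the arrows between these
six strategies. Each of the five resulting words visits a label other than $h$,
and can be relabelled by any permutation fixing $h$. So we can make all five
visit a given set $C$ of three labels other than $h$. This contradicts
Theorem \ref{three}. Hence no label occurs six times among the $h_j$.

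It remains to show that the chain can be changed so that the $h_j$ take at most
two values. Fix $h'\neq h_1$, and suppose that $h_1,\ldots,h_j$ lie in
$\{h_1,h'\}$ but $h_{j+1}$ does not. Let $\kappa$ interchange $h_{j+1}$ with the
member of $\{h_1,h'\}$ that is not $h_j$. Then $\kappa\lambda_j=\lambda_j$.
Applying $\kappa$ to everything after $\lambda_j$ gives a chain satisfying the
same hypotheses, in which $h_{j+1}\in\{h_1,h'\}$. Induction on $j$ completes the
proof.\done

In particular, suppose that $\lambda$ is blank at $h$ and that
$\lambda\go{v}\sigma\lambda$, for some permutation $\sigma$ and some word $v$
visiting a label other than $h$. This says that $\lambda$ has a positive
probability of leaving $h$ and later restarting, either from $h$ or from
somewhere else. Then $\lambda,\sigma\lambda,\sigma^2\lambda,\ldots$ is an
infinite chain of the kind in Theorem \ref{ten}. So for $n\geq4$ no optimal
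strategy passes into such a $\lambda$ with positive probability, after any
opening. This applies to blocks of random length, and to all the improvements
on \AW\ cited in Section 1.

\subsection*{Players who keep their labels}

Suppose that a player's labels are generated by a Markov chain with finitely
many states. Let $\lambda$ be his continuation from a recurrent state that he can
reach. Every path from that state back to itself gives a word $a$ with
$\lambda\go{a}\lambda$. We call any nonempty word with this property a
\emph{loop} of $\lambda$. Optimality places a strong restriction on the loops,
even if nothing is ever forgotten.

\begin{theorem}\label{loops}
Let $n\geq3$, let $\mu$ be optimal, and suppose that $\mu\go{u}\lambda$.
\begin{enumerate}
\item[(i)] For every derangement $\pi$ and every $k$, the relation
$B_\pi(a,b)=1$ is an equivalence relation on the loops of $\lambda$ of length $k$.
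\item[(ii)] If some loop visits every label, then every permutation $\sigma$ with
$\sigma\lambda=\lambda$ satisfies $\sigma^2=1$. There are at most $2^{n/2}$ such
permutations.
\end{enumerate}
\end{theorem}

\paragraph{Proof}
(i) The relation is reflexive because $\pi$ is a derangement. Let $a,b,c$ be
loops of length $k$, not necessarily distinct, and put $v=uabc$. Let $\Pi'$ be
the set of $\pi\in\Pi$ that fix no label visited by $v$. It contains all
derangements, and $B_\pi(v,v)$ is its indicator. For $\pi\in\Pi'$ define
\[
G_\pi(a,b)=\sum_{t\geq0}B_\pi\bigl([(a-b)\lambda]_t,[(a-b)\lambda]_t\bigr).
\]
This is finite, by Lemma \ref{second} with $\xi=v(a-b)$. The terms with $t\leq k$
are $2-B_\pi([a]_t,[b]_t)-B_\pi([b]_t,[a]_t)$, and the later terms are
nonnegative multiples of the $k$th. So $G_\pi(a,b)\geq0$, with equality if and
only if $B_\pi(a,b)=B_\pi(b,a)=1$.

Apply Lemma \ref{second} with $\xi=v(a+\mathrm{i}b)^m(a-b)$, where
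$\mathrm{i}^2=-1$. Truncations that end before the last factor are zero, so we
obtain
\[
\sum_{\pi\in\Pi'}G_\pi(a,b)\Real(z_\pi^m)\geq0,\qquad
z_\pi=2+\mathrm{i}\bigl(B_\pi(b,a)-B_\pi(a,b)\bigr).
\]
The sum has the form $A\,2^m+A'\Real\bigl((2+\mathrm{i})^m\bigr)$, where $A'>0$ if
$B_\pi(a,b)\neq B_\pi(b,a)$ for some $\pi\in\Pi'$. But
$\Real\bigl((2+\mathrm{i})^m\bigr)\leq-\frac12 5^{m/2}$ for infinitely many $m$,
and $\sqrt5>2$. Hence $A'=0$. The other pairs are treated in the same way, so
$B_\pi$ is symmetric on $\{a,b,c\}$ for every $\pi\in\Pi'$.

Next take $\xi=v(a+b)^m(b+c)^m(a-b+c)(a-c)$. Only those $\pi\in\Pi'$ with
$B_\pi(a,c)=0$ contribute. Each contributes the positive number $G_\pi(a,c)$
multiplied by
\[
\bigl(2+2B_\pi(a,b)\bigr)^m\bigl(2+2B_\pi(b,c)\bigr)^m
\bigl(3-2B_\pi(a,b)-2B_\pi(b,c)\bigr).
\]
This is $-16^m$ if $B_\pi(a,b)=B_\pi(b,c)=1$, and otherwise is at most
$3\cdot8^m$. Letting $m\to\infty$ in Lemma \ref{second} shows that the first case
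cannot occur. So the relation is transitive.

(ii) Let the loop $a$ visit every label, and suppose that $\sigma\lambda=\lambda$
and $\sigma^2(i)\neq i$. Then $\sigma a$ is also a loop. We claim that there is a
permutation $\pi$ with
\[
\pi(i)=\sigma(i),\qquad\pi(j)\notin\{j,\sigma^{-1}(j)\}\ \text{ for all }j.
\]
The first requirement is consistent with the second. For $n\geq5$, the other
values of $\pi$ are given by a perfect matching in a bipartite graph having $n-1$
vertices on each side and all degrees at least $n-3\geq(n-1)/2$. Such a matching
exists by Hall's theorem. For $n\leq4$, either $\sigma$ is an $n$-cycle and we
take $\pi=\sigma$, or $n=4$ and $\sigma=(i\;j\;l)$, and we take
$\pi=(i\;j\;l\;h)$, with $h$ the fourth label. Now $\pi$ is a derangement with
$B_\pi(\sigma a,a)=0$ and $B_\pi(a,\sigma a)=1$, contrary to (i).

So every member of the group fixing $\lambda$ has square $1$, and the group is
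abelian. The order of an abelian permutation group is at most the product of the
sizes of its orbits. Here each size $s$ is a power of $2$, and so
$s\leq2^{s/2}$.\done

Thus an optimal finite-state player, when in a recurrent state from which he can
still visit every location, must know his whole labelling to within $2^{n/2}$ of
the $n!$ possibilities.

\section{On the idea behind the proof}

We have taken two ideas from Weber. His solution for $K_3$ expresses the
probabilities of not meeting as quadratic forms in Kronecker products, and
diagonalizes them with cube roots of $1$. His improvement on $K_4$ comes from a
negative eigenvalue, found by computation, of the form for four successive tours.
Cembrano, Fischer and Klimm improve on \AW\ in a similar spirit, by correlating
the first locations of three tours. What Lemma \ref{key} adds is a direction in
which the form is nonpositive for arbitrary words, for each $\pi$ separately,
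and at each time separately.

It helps to ask first why there is no such direction for \AW\ on $K_3$. Its
blocks are $00$, $12$ and $21$. For either derangement of the three labels, the
matrix $B_\pi$ on these blocks is the identity, and so are its Kronecker powers.
Once three labels can be shuffled, however, a player using $x$ may meet one
using $\rho x$ although they would miss each other if they exchanged words. The
matrix $B_\pi$ on $x,\rho x,\rho^2x$ is then a circulant with non-real
eigenvalues. Over successive blocks the arguments of these eigenvalues add, and
after three blocks their product is negative.

One kind of $\pi$ spoils this. The table shows the possibilities for a
derangement $\pi$ and a word $x$ that visits all of $C=\{1,2,3\}$, up to renaming
the labels of $C$.
\[
\begin{array}{l|c|c}
\text{action of $\pi$ within $C$}&
B_\pi(x^\omega,\overline{x^\omega})^3&B_\pi(x^-,x^-)\\[2pt]\hline
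\text{none}&0&0\\
1\to2&-27&0\\
1\to2\to3&-27&6\\
1\to2\to3\to1&-27&12\\
1\to2\to1&27&-6
\end{array}
\]
The cube has the wrong sign only in the last row, and this is the only row in
which the alternating sum $x^-$ gives a negative value. Multiplying the two
columns removes the exception, which explains the four factors of $\gamma$. The
alternating factor also cancels the linear term in the proof of
Theorem \ref{main}. That is why we can improve the whole distribution of $T$, as
well as its mean.

\section{Further questions}

\begin{enumerate}
\item We have not proved that every finite-state strategy is suboptimal for
$n\geq4$, although we conjecture that this is so. A player might keep one
labelling for ever and draw his blocks from a set of words, any two distinct
members of which are certain to meet. Such sets resemble the rendezvous codes of
Dani et al.\ (2016), and the hitting families used on the line by Georgiou
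(2026). They satisfy the condition of Theorem \ref{loops}(i), so a further idea
is needed to exclude them.

\item We do not expect the numbers $5$ and $10$ in Theorem \ref{ten} to be best
possible. Can an optimal player on $K_n$, $n\geq4$, who has once left home, ever
have a blank continuation?

\item The saving that we prove is very small when $n$ is large. Du (2026) shows
that \AW\ loses an amount of order $n$. For each fixed $\alpha$, does the best
$k$-Markov strategy with $k\leq\alpha n$ also lose an amount of order $n$?

\item The value $w$ is still unknown for every $n\geq4$. Theorem \ref{main} shows
that it cannot be found, as it was for $K_3$, by matching a lower bound to the
expected meeting time of a single $k$-Markov strategy. It would be interesting to
know even whether $w$ is algebraic for $K_4$.
\end{enumerate}

\subsection*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
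\item Alpern, S. (1976). Hide and seek games. Seminar, Institut f\"ur H\"ohere
Studien, Vienna.
\item Anderson, E. J. and Weber, R. R. (1990). The rendezvous problem on discrete
locations. \emph{J. Appl. Probab.} 27, 839--851.
\item Cembrano, J., Fischer, F. and Klimm, M. (2026). Faster symmetric rendezvous
I: finitely many locations. arXiv:2604.02058.
\item Dani, V., Hayes, T. P., Moore, C. and Russell, A. (2016). Codes, lower
bounds, and phase transitions in the symmetric rendezvous problem.
arXiv:1609.01582.
\item Du, D. (2026). Anderson--Weber is not asymptotically optimal for symmetric
rendezvous on complete graphs. arXiv:2612.11388.
\item Fan, J. (2009). \emph{Symmetric Rendezvous Problem with Overlooking}. Ph.D.
thesis, University of Cambridge.
\item \emph{Faster symmetric rendezvous II: asymptotics} (2026). arXiv:2612.13935.
\item Georgiou, K. (2026). New methods for symmetric rendezvous on the line:
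improved bounds and a structural result. arXiv:2612.32578.
\item Weber, R. (2009a). The optimal strategy for symmetric rendezvous search on
$K_3$. arXiv:0906.5447. Published as: Optimal symmetric rendezvous search on three
locations, \emph{Math. Oper. Res.} 37 (2012), 111--122.
\item Weber, R. (2009b). The Anderson--Weber strategy is not optimal for symmetric
rendezvous search on $K_4$. arXiv:0912.0670.
\end{list}

\end{document}
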